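# SECOND ORDER CONDITIONS OF OPTIMALITY FOR PROBLEMS WITH DEPENDENT GRADIENTS: THE RANK THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the minimization of $f(x)$ subject to $r(x)=0$ and $x\in\Omega$, where $f$ and $r$ are twice continuously differentiable and $\Omega$ is approximated by a convex cone $C$. Polak and Messerli showed that, if $\nabla f$ vanishes at a solution, the ray of decreasing cost misses the interior of the image of $C$ under the leading Taylor terms of $(f,r)$.

We treat any number $k$ of linear relations among the gradients. The leading terms then include $k$ quadratic forms, and the corresponding assertion can be false. We prove it when every nontrivial combination of these forms has rank at least $k^2+3k$ on the largest subspace of $\overline C$ annihilated by the gradients. Nothing is assumed about signs. If in addition $C$ is open, no stronger necessary condition can be drawn from $C$ and the first two derivatives.

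At the same rank, a surjective quadratic map has a regular zero, and a smooth map is open at a point exactly when that point is a limit of regular points of its level set. For every $k\ge19$ we construct examples of rank greater than $k^2-26k$ for which the necessary condition and these two assertions fail. The threshold for each is therefore $k^2+O(k)$.

---

**Introduction:** Canon, Cullum and Polak [1] derived the necessary conditions of nonlinear programming and of discrete optimal control from a single problem and a single notion of approximation. We take the data to be one degree smoother than they did.

**1. Basic Problem:** Given $\Omega\subset E^n$ and twice continuously differentiable functions $f:E^n\to E^1$, $r:E^n\to E^m$, minimize $f(x)$ over those $x\in\Omega$ for which $r(x)=0$.

**2. Definition:** A nonempty convex cone $C$, which need not contain the origin, is a *conical approximation* to $\Omega$ at $\hat x$ if, whenever $\delta x_1,\dots,\delta x_j\in C$ are linearly independent, there are $\varepsilon>0$ and a continuous map $\zeta:\operatorname{co}\{0,\delta x_1,\dots,\delta x_j\}\to\Omega-\hat x$ with $\zeta(\delta x)=\varepsilon\,\delta x+o(|\delta x|)$.

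Fix a feasible point $\hat x$ and such a cone $C$. Let $k$ be the number of independent linear relations among $\nabla f(\hat x),\nabla r^1(\hat x),\dots,\nabla r^m(\hat x)$. The problem is unchanged if we multiply $r$ by an invertible matrix, or add to $f$ a constant and a linear combination of the $r^i$. We may therefore assume that $F=(F^0,\dots,F^m)=(f,r)$ vanishes at $\hat x$, that exactly $k$ of its components have zero gradient there, and that the other gradients are independent. Define

**3.**
$$P^i(\delta x)=\begin{cases}\langle\nabla F^i(\hat x),\delta x\rangle&\text{if }\nabla F^i(\hat x)\ne0,\\[2pt] \frac12\,\delta x^T\frac{\partial^2F^i}{\partial x^2}(\hat x)\,\delta x&\text{if }\nabla F^i(\hat x)=0,\end{cases}$$

**4.**
$$L=P(C),\qquad R=\{(-\beta,0,\dots,0)\in E^{m+1}\mid\beta\ge0\}.$$

We group the linear components of $P$ into a surjective map $A$, and the quadratic ones into a map $Q:E^n\to E^k$. Accordingly we write $P=(A,Q)$, $F=(F_1,F_2)$ and $y=(y_1,y_2)$. The cost may belong to either group. Our subject is the following statement.

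**5. Ray Condition:** $R\cap\operatorname{int}L=\emptyset$.

For $k=0$, the necessity of (5) is the multiplier rule of [1]. For $k=1$ and $\nabla f(\hat x)=0$, it is the theorem of Polak and Messerli [2, Theorem 7]. They also observed that $L$ need not be convex, and asked for curved surfaces separating it from $R$. With further relations among the gradients, (5) can fail at a solution.

**6. Example:** On $\Omega=C=E^4$, with coordinates $(a,b,p,q)$, let
$$f=-a^2-b^2,\qquad r=(ab,\ ap+bq,\ q^2-p^2+a^4-b^4).$$
The constraints force $a=b=0$, so the origin is optimal. Now let $y$ be near $(-1,0,0,0)$, and solve $a^2+b^2=-y^0$, $ab=y^1$ with $|a|>|b|$. On the line $ap+bq=y^2$ the form $q^2-p^2$ takes every nonnegative value. After interchanging $a$ and $b$, it takes every nonpositive value. Hence $(-1,0,0,0)\in\operatorname{int}L$.

The later theory of degenerate problems, surveyed in [3], uses finer information than the set $L$. Avakov's conditions [4] concern *regular zeros* of a quadratic map, that is, zeros at which its derivative is onto. Such a zero exists if every nontrivial combination of the $k$ forms has at least $k$ negative eigenvalues [5, Chapter 20]; see also [6]. Arutyunov [7] obtained necessary conditions in terms of multipliers with few negative eigenvalues. When these generate a pointed convex cone (2-normality), he showed that his conditions become sufficient after an arbitrarily small quadratic perturbation. In the negative direction, Arutyunov and Zhukovskiy [8] found surjective quadratic maps whose surjectivity is destroyed by arbitrarily small perturbations.

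We show that the set $L$ alone suffices once the forms have large rank, whatever their signs. We also determine how large the rank must be, up to a term linear in $k$.

**II. A Second-Order Condition for Dependent Gradients:** From now on $k\ge1$. A *quadratic map* is a map whose components are quadratic forms, and $\lambda Q$ denotes the form $\langle\lambda,Q(\cdot)\rangle$.

**7. Definition:** The *rank* of a quadratic map $Q$ into $E^k$ is the least rank of the forms $\lambda Q$, $\lambda\ne0$.

For the Basic Problem the rank will be measured on the subspace

**8.**
$$N=\ker A\cap\overline C\cap(-\overline C).$$

**9. Theorem:** Suppose that $Q|_N$ has rank at least $k^2+3k$. If $\hat x$ is a local solution of the Basic Problem (1), then the Ray Condition (5) holds.

For an open cone we can supply both a curved separating surface and a converse.

**10. Theorem:** Suppose that $C$ is open and that $Q|_N$ has rank at least $k^2+3k$. The following are equivalent.

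(a) The Ray Condition (5) holds.

(b) There are a unit vector $e\in E^k$ and a number $\gamma\in(0,1)$ such that, for all $\delta x\in C$ and $y\in R$ with $A\,\delta x=y_1$,

**11.**
$$\langle e,\ y_2-Q(\delta x)\rangle\le\gamma\,|y_2-Q(\delta x)|.$$

(c) The point $\hat x$ is the only solution of some Basic Problem whose functions have the same values and first and second derivatives at $\hat x$ as $f$ and $r$, and whose constraint set has $C$ as a conical approximation at $\hat x$.

Inequality (11) says that $L$ avoids a $k$-dimensional circular cone attached at each point of $R$. By (c), under the hypotheses of the theorem, (5) implies every necessary condition that depends only on $C$ and the first two derivatives.

**12. Remark:** In nonlinear programming, $\Omega=\{x\mid q(x)\le0\}$ with $q$ continuously differentiable. As in [2], one may take for $C$ the set of $\delta x$ with $\langle\nabla q^i(\hat x),\delta x\rangle<0$ for all active $i$, provided it is nonempty. This cone is open, and $N$ is the common null space of the gradients of $f$, the $r^i$ and the active $q^i$. In general the rank hypothesis requires $\overline C$ to contain a large subspace, so it excludes pointed cones. The case treated in [2] needs no rank hypothesis.

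Both theorems rest on the next result, which places no condition on first derivatives. Here $N$ is any Euclidean space.

**13. Theorem:** Let $Q:N\to E^k$ be a quadratic map of rank at least $k^2+3k$. There are constants $\epsilon,c>0$ and a cone
$$D=\{d\in E^k\mid\langle e,d\rangle>\gamma|d|\},\qquad |e|=1,\quad0<\gamma<1,$$
with the following property. Let $G$ be a twice continuously differentiable map into $E^k$, defined near the ball $|x-x_0|\le\delta$ in $N$ and satisfying on that ball
$$|\tfrac12G''(x)(h,h)-Q(h)|\le\epsilon|h|^2\qquad(h\in N).$$
Then for each $d\in D$ with $c|d|<\delta^2$ there is an $x$ such that
$$G(x)=G(x_0)+d,\qquad|x-x_0|^2\le c|d|,\qquad G'(x)N=E^k.$$

This also gives converses to the classical open mapping theorem. We call a map $F$ *open at* $\hat x$ if it takes each neighborhood of $\hat x$ to a neighborhood of $F(\hat x)$. In infinite dimensions, the rank of a form is the supremum of its ranks on finite dimensional subspaces.

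**14. Theorem:**

(a) Let $G:E^n\to E^k$ be a polynomial map of degree two whose quadratic part has rank at least $k^2+3k$. Then every interior point of $G(E^n)$ has a preimage at which $G'$ is onto. In particular, a surjective quadratic map of such rank has a regular zero, and all nearby quadratic maps are surjective.

(b) Let $F$ be a twice continuously differentiable map from a Banach space to $E^l$, and let the range of $F'(\hat x)$ have codimension $k$. Suppose that $\langle\lambda,F''(\hat x)\rangle$ has rank at least $k^2+3k$ on $\ker F'(\hat x)$ for every $\lambda\neq0$ orthogonal to that range. Then $F$ is open at $\hat x$ if and only if every neighborhood of $\hat x$ contains a point $x$ with $F(x)=F(\hat x)$ and $F'(x)$ onto.

Since $k$ negative eigenvalues suffice in [5], one might expect a rank proportional to $k$ to suffice here. In fact even the coefficient of $k^2$ cannot be lowered.

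**15. Theorem:** Let $k\ge19$ and $n=k^2-24k+137$. There is a quadratic map $Q:E^n\to E^k$, of rank at least $k^2-26k+136$, such that:

(a) $Q$ is surjective, vanishes only at the origin, and is a limit of quadratic maps which are not surjective;

(b) there is a map $(f,r)=Q+O(|x|^4)$, analytic near the origin, for which the origin is a strict local minimizer of $f$ subject to $r=0$.

In (b) we have $C=N=E^n$, and $L$ is the whole space. The map in (a) is open at the origin, being surjective with $|Q(x)|\ge\text{const}\cdot|x|^2$, and it has no regular zero. Thus, for Theorem (9) and for each assertion of Theorem (14), the least sufficient rank $\rho(k)$ satisfies

**16.**
$$k^2-26k+136<\rho(k)\le k^2+3k\qquad(k\ge19).$$

The same threshold appears if only the number of variables is prescribed.

**17. Theorem:** Let $Q:E^n\to E^k$ be any quadratic map, with $n\ge k^2$. Then the image of the unit sphere is star-shaped. Consequently, if $Q$ is surjective, it vanishes at some $x\ne0$. For $k\ge19$ both conclusions can fail when $n=k^2-24k+137$.

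For two forms and $n\ge3$ the image of the sphere is convex [9]. For $k$ Hermitian forms, Li and Poon [10] obtained star-shapedness in dimensions of order $k^3$; Theorem (17) gives it in complex dimension at least $k^2/2$. Zeros of surjective quadratic maps are also studied in [8] and [11], and we claim no priority for the second assertion of (17) taken by itself. We know of no earlier examples showing that order $k^2$ is necessary in any of these questions.

**III. Conclusions:** The condition of Polak and Messerli extends to $k$ relations among the gradients when the associated quadratic map has rank at least $k^2+3k$ on the subspace (8). For open cones it is then equivalent to separation by a circular cone, and it exhausts the second-order information. For $k\ge19$ there are problems of rank only $O(k)$ smaller in which $L$ fills the whole space at a strict minimum. We have not determined the exact value of $\rho(k)$ within the bounds (16).

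## Appendix: Proof of Theorems (9), (10), (13), (14), (15) and (17)

We use the dimension theory of semialgebraic sets and the analytic curve selection lemma [12]. We also use the following consequence of Brouwer's theorem, obtained from the map $b\mapsto y+b-G(b)$.

**18.** If $G$ is continuous on the ball $|b-y|\le a$ and satisfies $|G(b)-b|\le a$ there, then $G$ takes the value $y$.

Three devices below come from Arutyunov's work [3], [7]: counting negative eigenvalues at the minimum of a penalty function, placing the multipliers of small index in a half-space, and perturbing the constraints along a vector on which these multipliers are positive. We begin with Theorem (13).

### Theorem (13):

Put $\rho=k^2+3k$, $w=\rho-k$ and $n=\dim N$. Let $B$ be the symmetric bilinear map with $Q(x)=B(x,x)$.

*Step 1. There is a linear map $T_0:E^w\to N$ such that $q=Q\circ T_0$ has rank greater than $k^2+k$.*

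Fix unit vectors $\lambda\in E^k$ and $a\in E^w$. The linear maps $T$ satisfying

**19.**
$$\langle\lambda,B(Ta,Tb)\rangle=0\quad\text{for all }b\in E^w$$

form a set of codimension at least $w$. To see this, take $a$ as the first basis vector. If the first column of $T$ is in the kernel of $\lambda Q$, at least $\rho\ge w$ linear conditions are imposed. Otherwise the first column lies on a proper quadric, and each of the other $w-1$ columns satisfies a nontrivial linear equation.

The triples $(\lambda,a,T)$ satisfying (19) therefore form a semialgebraic set of dimension at most
$$(k-1)+(w-1)+(nw-w)=nw+k-2.$$
For some $T_0$, the pairs $(\lambda,a)$ satisfying (19) form a set of dimension at most $k-2$, which is empty if $k=1$. Every form $\lambda Q\circ T_0$, $\lambda\ne0$, then has nullity at most $k-1$. Its rank is at least $w-k+1=k^2+k+1$.

*Step 2. Choice of $D$.*

Let $\mu(\lambda)$ be the $(k+1)$-st smallest eigenvalue of $\lambda q$, and consider the compact set $\Lambda=\{\lambda\mid|\lambda|=1,\ \mu(\lambda)\ge0\}$. We claim that $0\notin\operatorname{co}\Lambda$.

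Otherwise Carathéodory's theorem gives $\sum_{i=0}^j\alpha_i\lambda_i=0$, with $j\le k$, $\alpha_i>0$ and $\lambda_i\in\Lambda$. Each $\lambda_iq$ is nonnegative on a subspace of codimension $k$. Intersecting these subspaces for $i\ge1$, we see that $\lambda_0q$ is nonpositive on a subspace of codimension at most $k^2$. So $\lambda_0q$ has at most $k^2$ positive and at most $k$ negative eigenvalues, contrary to Step 1.

By separation and compactness there are a unit vector $e$ and $\eta\in(0,1)$ such that $\langle\lambda,e\rangle>\eta$ for every unit $\lambda$ with $\mu(\lambda)\ge-2\eta$. This also holds if $\Lambda$ is empty. Take $\gamma=1-\eta^2/2$, so that $D$ consists of the $d\ne0$ with $\big|d/|d|-e\big|<\eta$. Then

**20.**
$$\langle\lambda,d\rangle>0\quad\text{whenever }d\in D,\ |\lambda|=1,\ \mu(\lambda)\ge-2\eta.$$

*Step 3. Solving the equation.*

Let $\Psi$ be twice continuously differentiable near the ball $|z|\le\delta'$ in $E^w$, with $\Psi(0)=0$ and $|\frac12\Psi''(z)(h,h)-q(h)|\le\eta|h|^2$ on the ball. Let $d\in D$ satisfy $|d|/\eta<\delta'^2$. We show that $\Psi(z)=d$ has a solution with $|z|^2\le|d|/\eta$.

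For $M>0$ define the continuous function
$$\phi(t)=\min_{|z|\le\delta'}\Big\{|z|^2+\frac M2|\Psi(z)-td|^2\Big\},\qquad\phi(0)=0.$$
Suppose $\phi(t)<\delta'^2$. A minimizer $z$ is then interior to the ball. Put $\lambda=M(\Psi(z)-td)$. On $\ker\Psi'(z)$, which has codimension at most $k$, the second derivative test gives $2|h|^2+\langle\lambda,\Psi''(z)(h,h)\rangle\ge0$. Hence, on that subspace,
$$\lambda q(h)\ge-(1+\eta|\lambda|)\,|h|^2.$$
If $|\lambda|\ge1/\eta$, the minimax principle yields $\mu(\lambda/|\lambda|)\ge-2\eta$, and $\langle\lambda,d\rangle>0$ by (20). So $-\langle\lambda,d\rangle\le|d|/\eta$ whatever the size of $\lambda$.

Keeping $z$ fixed while $t$ increases shows that the upper right Dini derivative of $\phi$ at $t$ is at most $-\langle\lambda,d\rangle$, and hence at most $|d|/\eta$. It follows that $\phi$ cannot reach $\delta'^2$ on $[0,1]$, and that $\phi(1)\le|d|/\eta$. Any limit point, as $M\to\infty$, of the minimizers for $t=1$ is the required solution.

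*Step 4. Making the derivative onto.*

Choose a bounded open neighborhood $U$ of $T_0$ on which $|Q(Th)-q(h)|\le\frac\eta2|h|^2$, and let $\|T\|\le\kappa$ on $U$. Put $c=\kappa^2/\eta$. Take $\epsilon\le\eta/(2\kappa^2)$ so small that the hypothesis on $G$ forces $\langle\lambda,G''(x)\rangle$ to have rank at least $\rho$ for every unit $\lambda$. This is possible by compactness of the unit sphere.

For $T\in U$, Step 3 applies to $\Psi(z)=G(x_0+Tz)-G(x_0)$ with $\delta'=\delta/\kappa$. It gives a solution $x=x_0+Tz$ with $|Tz|^2\le c|d|<\delta^2$. Moreover $z\ne0$, because $d\ne0$.

Consider the continuously differentiable map
$$(T,z,\lambda)\longmapsto G'(x_0+Tz)^T\lambda\qquad(T\in U,\ z\ne0,\ |Tz|<\delta,\ |\lambda|=1).$$
Since $z\neq0$, its derivative with respect to $T$ has rank at least $\rho$. Its zero set is therefore covered by countably many $C^1$ manifolds of dimension $nw+w+(k-1)-\rho=nw-1$. Their projections to $U$ have measure zero. For any $T\in U$ outside these projections, $G'$ is onto at the solution just found. ∎

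### Theorem (9):

Let $V$ be the linear span of $C$, and let $D$ be given by Theorem (13) for $Q|_N$. We write $\operatorname{ri}C$ for the relative interior, and note that $N\subset V$ and $\operatorname{ri}C+N=\operatorname{ri}C$.

Suppose (5) fails. Then $\operatorname{int}L$ contains some $y\in R$ with $y\ne0$. Since $y_1$ is interior to $A(C)$, the map $A|_V$ is onto and $y_1=A\xi_1$ for some $\xi_1\in\operatorname{ri}C$. For a small $d\in D$ there is also a $\xi_0\in C$ with $P(\xi_0)=(y_1,y_2-d)$. Moving $\xi_0$ slightly toward $\xi_1$ gives a point $\xi\in\operatorname{ri}C$ with
$$A\xi=y_1,\qquad y_2-Q(\xi)\in D.$$
Apply Theorem (13), with $\delta$ large, to the map $z\mapsto Q(\xi+z)$ on $N$. We obtain $v\in\xi+N\subset\operatorname{ri}C$ with $P(v)=y$ and $Q'(v)N=E^k$. Since $A$ vanishes on $N$ and $A|_V$ is onto, $P'(v)V=E^{m+1}$.

As $v\ne0$, we can choose a basis $\delta x_1,\dots,\delta x_j$ of $V$, lying in $C$, in which $v$ has positive coordinates. Let $\varepsilon$ and $\zeta$ correspond to this basis in Definition (2). The implicit function theorem gives a continuous map $g$, defined on a closed ball about $y$ and taking values in the cone generated by the basis, such that $P(g(b))=b$. For small $t>0$ put
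$$x_t(b)=\hat x+\zeta(tg(b)/\varepsilon)\in\Omega,\qquad G_t(b)=\big(t^{-1}F_1(x_t(b)),\ t^{-2}F_2(x_t(b))\big).$$
We have $x_t(b)=\hat x+tg(b)+o(t)$ uniformly in $b$, and $F_2'(\hat x)=0$. Hence $G_t(b)\to b$ uniformly.

By (18), for every small $t$ there is a $b$ with $G_t(b)=y$. Then $r(x_t(b))=0$ and $f(x_t(b))<f(\hat x)$, so $\hat x$ is not a local solution. ∎

### Theorem (10):

Let $\xi\in C$ and $d\in D$. As above, there is a $v\in\xi+N\subset C$ with $P(v)=P(\xi)+(0,d)$ and $P'(v)$ onto. Since $C$ is open, this proves

**21.**
$$L+(\{0\}\times D)\subset\operatorname{int}L.$$

Take $e$ and $\gamma$ from the definition of $D$. A violation of (11) would put a point of $R$ in the left side of (21). Thus (a) implies (b). Conversely, if $y\in R\cap\operatorname{int}L$, then $(y_1,y_2-te)\in L$ for any given unit vector $e$ and all small $t>0$. This violates (11), so (b) implies (a).

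Theorem (9) shows that (c) implies (a). To prove the converse, let $J$ be a linear right inverse of $A$, and let $\Phi$ be the local inverse of
$$x\longmapsto x-\hat x+J\big(F_1(x)-A(x-\hat x)\big).$$
Then $\Phi$ is a twice continuously differentiable change of variables with

**22.**
$$\Phi(0)=\hat x,\qquad\Phi'(0)=I,\qquad F_1(\Phi(\xi))=A\xi.$$

Keep $F_1$, and replace $F_2$ near $\hat x$ by the function $\tilde F_2$ defined by
$$\tilde F_2(\Phi(\xi))=Q(\xi)+|\xi|^4e.$$
Extend it to $E^n$ by a cutoff. Its value and first two derivatives at $\hat x$ are those of $F_2$.

Let $\tilde\Omega$ be the image under $\Phi$ of the part of $C\cup\{0\}$ in a small ball about the origin. The maps $\zeta(\delta x)=\Phi(\varepsilon\,\delta x)-\hat x$ show that $C$ is a conical approximation to $\tilde\Omega$. By (21), $(F_1,\tilde F_2)$ maps $\tilde\Omega\setminus\{\hat x\}$ into $\operatorname{int}L$. Under (a) this set misses $R$, including its endpoint. Hence $\hat x$ is the only solution of the new problem. ∎

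### Theorem (14):

(a) If $y$ is interior to $G(E^n)$, then $y-d=G(x_0)$ for some $x_0$ and some $d\in D$. Theorem (13), with $\delta$ large, gives the required preimage. For a surjective quadratic map, take $y=0$. A regular zero persists under small perturbations, and a quadratic map with a regular zero is surjective because its image is a cone containing a neighborhood of the origin.

(b) The condition is sufficient by the classical open mapping theorem. For necessity, arrange that $F(\hat x)=0$ and $F=(F_1,F_2)$, where $A=F_1'(\hat x)$ is onto and $F_2'(\hat x)=0$. The change of variables (22) is available in a Banach space. Put $G=F_2\circ\Phi|_{\ker A}$ and $Q(h)=\frac12G''(0)(h,h)$. Then $Q$ has rank at least $\rho=k^2+3k$.

For each unit $\lambda$, choose a finite dimensional subspace on which $\lambda Q$ has rank at least $\rho$. The same subspace serves for nearby $\lambda$. By compactness, a finite sum of these subspaces gives a finite dimensional $N\subset\ker A$ on which $Q$ has rank at least $\rho$. Give $N$ a Euclidean norm and take $D$ from Theorem (13).

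If $F$ is open at $\hat x$, there are $z_0\in\ker A$ and $d\in D$, both arbitrarily small, with $G(z_0)=-d$. Theorem (13) applies to $z\mapsto G(z_0+z)$ on a fixed small ball in $N$. It produces zeros of $G$, arbitrarily near the origin, at which $G'$ is onto. Their images under $\Phi$ are zeros of $F$ at which $F'$ is onto. ∎

### Theorem (15):

We first build a map whose zero set consists of $k+1$ lines. After a perturbation, a neighborhood of each line covers approximately a half-space, and these half-spaces together contain every direction. A second perturbation removes the zeros without uncovering any direction.

*Step 1. Three forms whose common zeros are the coordinate axes.*

For $u\in E^p$, with $p$ arbitrary, put
$$\Gamma(u)=\Big(\sum u_i^2-\big(\sum u_i\big)^2,\ \ \sum iu_i^2-\sum u_i\sum iu_i,\ \ \sum i^2u_i^2-\big(\sum iu_i\big)^2\Big).$$
With $\nu(t)=(t^2,-2t,1)$ we have

**23.**
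$$\langle\nu(t),\Gamma(u)\rangle=\sum_i(i-t)^2u_i^2-\Big(\sum_i(i-t)u_i\Big)^2.$$

If $\Gamma(u)=0$ and $u\ne0$, then $\sum u_i\ne0$, so some $t$ makes the last sum in (23) vanish. It follows that $u$ has only one nonzero coordinate. Conversely, $\Gamma$ vanishes at the coordinate vectors $e_j$.

Differentiating (23) gives
$$\langle\nu(t),\Gamma'(e_j)u\rangle=-2(j-t)\sum_{i\ne j}(i-t)u_i.$$
Thus $\nu(j)$ is orthogonal to the range of $\Gamma'(e_j)$. If $\Gamma'(e_j)u=0$, the last sum vanishes for $t\ne j$, and hence for $t=j$ as well. Therefore

**24.**
$$\langle\nu(j),\Gamma(u)\rangle=\sum_i(i-j)^2u_i^2\quad\text{whenever }\Gamma'(e_j)u=0.$$

*Step 2. The normals of the half-spaces.*

Put $s=k-8\ge11$ and $\kappa=1/(2s)$, and write
$$E^k=(E^s\times E^1)\times E^1\times E^3\times E^3.$$
Below, $j$ runs from $1$ to $s$ and $l$ from $1$ to $9$. Let $\sigma_p=\frac19\sum_ll^p$. Define $(\alpha_l,\beta_l,a_l)\in E^1\times E^1\times E^3$ by
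$$(\alpha_l,\beta_l,a_l)=\Big(0,-\tfrac12,-\sum_j\nu(j)\Big)+\epsilon\,(l^4-\sigma_4,\ \dots,\ l^8-\sigma_8),$$
with $\epsilon>0$ so small that every $\beta_l>-1$. Since $\sigma_4=15333/9$ is not an integer, every $\alpha_l\ne0$. With $\mathbf 1=(1,\dots,1)\in E^s$ and $b_0=-\frac1{9s}\sum_ll\,\nu(l)$, set
$$\lambda_j=\big((e_j,0),\ \kappa,\ \nu(j),\ b_0\big),\qquad\lambda_{s+l}=\big((-\mathbf 1,\alpha_l),\ \beta_l,\ a_l,\ l\,\nu(l)\big).$$
These $k+1$ vectors satisfy $\sum_j\lambda_j+\frac19\sum_l\lambda_{s+l}=0$.

The last eight coordinates of $\lambda_{s+l}$ are an invertible affine function of $(l,l^2,\dots,l^8)$. By Vandermonde's determinant, the differences of the $\lambda_{s+l}$ span $\{0\}\times E^8$. Hence $\lambda_1,\dots,\lambda_{k+1}$ span $E^k$. Because they satisfy a relation with positive coefficients, there is an $\omega>0$ such that

**25.**
$$\max_i\langle\lambda_i,y\rangle\ge\omega\quad\text{for every unit }y\in E^k.$$

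*Step 3. A map with $k+1$ zero lines.*

Let $m_{jl}=(e_{j+l},1/\alpha_l)\in E^s\times E^1$, where $j+l$ is read modulo $s$. This vector is orthogonal to both $(e_j,0)$ and $(-\mathbf 1,\alpha_l)$. With either index fixed, the $m_{jl}$ are linearly independent.

Let $H_j$ be a complement of the span of $m_{j1},\dots,m_{j9}$ in the hyperplane $(e_j,0)^\perp\subset E^{s+1}$. Put $X=H_1\times\dots\times H_s$. Then
$$\dim X=s(s-9)=k^2-25k+136>k.$$
The space of triples $\xi=(u,v,x)\in E^s\times E^9\times X$ has the dimension $n$ stated in the theorem. On it define

**26.**
$$Q_0(\xi)=\Big(\sum_j\big[\kappa u_jx_j-|x_j|^2(e_j,0)\big]+\sum_{j,l}u_jv_lm_{jl},\ \ |x|^2,\ \ \Gamma(u),\ \ \Gamma(v)\Big).$$

At a zero of $Q_0$ we have $x=0$, and each of $u,v$ lies on an axis. The first component then forces $u=0$ or $v=0$. So the zero set is the union of the lines through the coordinate vectors $z_1,\dots,z_{k+1}$ of $E^s\times E^9\times\{0\}$. We claim that, for every $i$,

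**27.** $\lambda_i$ is orthogonal to the range of $Q_0'(z_i)$, and $\lambda_iQ_0$ is positive definite on $z_i^\perp\cap\ker Q_0'(z_i)$.

The derivatives are
$$Q_0'(z_j)\xi=\Big(\kappa x_j+\sum_lv_lm_{jl},\ 0,\ \Gamma'(e_j)u,\ 0\Big),$$
$$Q_0'(z_{s+l})\xi=\Big(\sum_ju_jm_{jl},\ 0,\ 0,\ \Gamma'(e_l)v\Big).$$
The orthogonality follows from Step 1 and the choice of $m_{jl}$ and $H_j$.

On $z_j^\perp\cap\ker Q_0'(z_j)$ we have $u_j=0$, $x_j=0$ and $v=0$. By (24),
$$\lambda_jQ_0(\xi)=\sum_{i\ne j}\Big[\kappa u_i\langle(e_j,0),x_i\rangle+\kappa|x_i|^2+(i-j)^2u_i^2\Big].$$
This is positive definite because $\kappa^2<4\kappa$.

On $z_{s+l}^\perp\cap\ker Q_0'(z_{s+l})$ we have $u=0$ and $v_l=0$. There
$$\lambda_{s+l}Q_0(\xi)=(1+\beta_l)|x|^2+l\sum_i(i-l)^2v_i^2,$$
which is also positive definite. This proves (27).

*Step 4. Two perturbations.*

Choose linear surjections $J_i:X\to\lambda_i^\perp$. Choose also a quadratic map $S:X\to E^k$ such that

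**28.** $Q_0|_X+\theta S$ has rank at least $\dim X-k$ for every $\theta>0$.

Almost every $S$ will do. Indeed, the forms on $X$ of nullity greater than $k$ have codimension $(k+1)(k+2)/2>k$. For a fixed unit $\lambda$ and fixed $\theta>0$, the maps $S$ for which $\lambda(Q_0|_X+\theta S)$ is such a form have the same codimension. The pairs $(\lambda,\theta)$ have only $k$ dimensions.

Let $w_i$ be $\lambda_i$ with the coordinate corresponding to $|x|^2$ in (26) replaced by zero. Then $\langle\lambda_i,w_i\rangle>0$. Put
$$Q_\theta(\xi)=Q_0(\xi)+\theta\Big(\sum_i\langle z_i,\xi\rangle J_ix+S(x)\Big),$$
$$W(\xi)=\sum_i\langle z_i,\xi\rangle^2w_i,\qquad Q_{\theta,\tau}=Q_\theta+\tau W.$$
For every $\theta$ we have $Q_\theta(z_i)=0$, and the range of $Q_\theta'(z_i)$ lies in $\lambda_i^\perp$. It equals $\lambda_i^\perp$ for all but finitely many $\theta$, since a suitable minor is a polynomial in $\theta$ with nonzero leading coefficient. Since $W$ vanishes on $X$, (28) shows that $Q_{\theta,\tau}$ has rank at least $k^2-26k+136$ whenever $\theta>0$.

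*Step 5. Removal of the zeros.*

By (27) and Finsler's lemma, there is an $M$ such that the forms
$$\lambda_iQ_\theta(h)+M|Q_\theta'(z_i)h|^2$$
are positive definite on $z_i^\perp$ for $\theta=0$. They remain so, uniformly, for small $\theta$. For $y=Q_\theta(z_i+h)=Q_\theta'(z_i)h+Q_\theta(h)$ we have
$$\langle\lambda_i,y\rangle=\lambda_iQ_\theta(h),\qquad|Q_\theta'(z_i)h|^2\le2|y|^2+O(|h|^4).$$
Hence there are $\delta,c_1>0$ such that, for all $i$, all small $\theta$, and all $h\perp z_i$ with $|h|\le\delta$,

**29.**
$$\langle\lambda_i,Q_\theta(z_i+h)\rangle+2M|Q_\theta(z_i+h)|^2\ge0,\qquad\langle\lambda_i,W(z_i+h)\rangle\ge c_1.$$

The first inequality is a separation by a paraboloid, in the manner of [2].

If $Q_{\theta,\tau}(z_i+h)=0$ for such an $h$, then (29) gives $-c_1\tau+2M\tau^2|W(z_i+h)|^2\ge0$. This is false for small $\tau>0$. On the unit vectors which are not multiples of any such $z_i+h$, the map $Q_0$ is bounded away from zero, and so is $Q_{\theta,\tau}$ for small $\theta$ and $\tau$.

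Thus there are $\theta_0,\tau_0>0$ such that $Q_{\theta,\tau}$ vanishes only at the origin when $0\le\theta\le\theta_0$ and $0<\tau\le\tau_0$. We choose $\theta_0$ so that, in addition, each $Q_{\theta_0}'(z_i)$ has range $\lambda_i^\perp$.

*Step 6. $Q_{\theta_0,\tau}$ is surjective for small $\tau>0$.*

Fix $i$ and put $A_i=Q_{\theta_0}'(z_i)$; note that $A_iz_i=0$. Choose a nonzero $h_0\in z_i^\perp\cap\ker A_i$, and a subspace $Z\subset z_i^\perp$ which $A_i$ maps bijectively onto $\lambda_i^\perp$. By Step 5, $\lambda_iQ_{\theta_0}(h_0)>0$. So every $b$ with $\langle\lambda_i,b\rangle>0$ has a unique representation
$$b=a(b)^2Q_{\theta_0}(h_0)+A_ih(b),\qquad a(b)>0,\quad h(b)\in Z,$$
and $a(b)$, $h(b)$ are continuous. On each compact subset of this open half-space we have, uniformly for small $t>0$,
$$t^{-2}Q_{\theta_0,\tau}\big(z_i+t\,a(b)h_0+t^2h(b)\big)=b+O(t)+O(\tau/t^2).$$
Use the compact set $\{b\mid\langle\lambda_i,b\rangle\ge\omega/2,\ |b|\le2\}$, and take first $t$ and then $\tau$ small. By (18) and homogeneity, the image of $Q_{\theta_0,\tau}$ contains every unit $y$ with $\langle\lambda_i,y\rangle\ge\omega$. One value $\tau\in(0,\tau_0]$ serves for all $i$, and (25) then gives surjectivity. Fix this $\tau$.

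*Step 7. Passage to the boundary of the surjective maps.*

By Step 5 and compactness, $|Q_{\theta,\tau}(\xi)|\ge c_2|\xi|^2$ for some $c_2>0$ and all $\theta\in[0,\theta_0]$. Preimages of a given vector are therefore uniformly bounded, so the set of $\theta\in[0,\theta_0]$ for which $Q_{\theta,\tau}$ is surjective is closed. It contains $\theta_0$. It does not contain $0$, because $|x|^2$ is a component of $Q_{0,\tau}$. Let $\theta^*>0$ be its least element. Then $Q_{\theta^*,\tau}$ has the stated rank and satisfies (a).

For each $\theta\in[0,\theta^*)$ choose an orthogonal matrix $O_\theta$ taking a unit vector omitted by $Q_{\theta,\tau}$ to $(-1,0,\dots,0)$. Along some sequence $\theta\uparrow\theta^*$ these matrices converge to a matrix $O$. Put $Q=OQ_{\theta^*,\tau}$. This map has the same rank and still satisfies (a). It lies in the closure of the semialgebraic set
$$\mathcal S=\{\tilde Q\text{ quadratic}\mid\tilde Q(\xi)\notin R\text{ for all }\xi\ne0\}.$$
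The curve selection lemma gives an analytic family $Q^{(t)}$, defined near $t=0$, with $Q^{(0)}=Q$ and $Q^{(t)}\in\mathcal S$ for small $t>0$. Define
$$(f,r)(\xi)=Q^{(|\xi|^2)}(\xi).$$
This map is analytic near the origin and equals $Q+O(|\xi|^4)$. It takes no value in $R$ at small $\xi\ne0$, which is assertion (b). ∎

### Theorem (17):

Let $Y$ be the image of the unit sphere, and write $Q(x)=B(x,x)$ with $B$ symmetric. Let $\mu_k(\lambda)$ be the $k$-th smallest eigenvalue of $\lambda Q$. We locate a center by the argument used for Rado's centerpoint theorem.

For each $\lambda$, the inequality $\lambda Q(x)\ge\mu_k(\lambda)|x|^2$ holds on a subspace of codimension $k-1$. Any $k+1$ such subspaces share a unit vector, since $n>(k+1)(k-1)$. Helly's theorem, applied to the compact convex sets $\{y\in\operatorname{co}Y\mid\langle\lambda,y\rangle\ge\mu_k(\lambda)\}$, gives a point $y^*$ with

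**30.**
$$\langle\lambda,y^*\rangle\ge\mu_k(\lambda)\quad\text{for all }\lambda.$$

Let $y_0\in Y$. For $0\le t<1$ put
$$y(t)=(1-t)y_0+ty^*,\qquad\phi(t)=\min_{|x|=1}|Q(x)-y(t)|^2.$$
Take a minimizer $x$ and let $\lambda=Q(x)-y(t)$. We claim that $\langle\lambda,y^*-y(t)\rangle\ge0$. We may assume $\lambda\ne0$.

The first derivative test gives $\langle\lambda,B(x,h)\rangle=0$ for $h\perp x$. Hence $H=\{h\perp x\mid B(x,h)=0\}$ has codimension at most $k-1$ in $x^\perp$. For a unit $h\in H$,
$$Q(x\cos a+h\sin a)=Q(x)+\big(Q(h)-Q(x)\big)\sin^2a,$$
so minimality requires $\lambda Q(h)\ge\lambda Q(x)$. This inequality then holds for every unit vector $h$ in the span of $H$ and $x$, a subspace of codimension at most $k-1$. The minimax principle gives $\mu_k(\lambda)\ge\lambda Q(x)$. By (30),
$$\langle\lambda,y^*-y(t)\rangle\ge\langle\lambda,Q(x)-y(t)\rangle=|\lambda|^2,$$
which proves the claim.

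The upper right Dini derivative of $\phi$ is therefore at most $-2\langle\lambda,y^*-y(t)\rangle/(1-t)\le0$. Since $\phi(0)=0$, the function $\phi$ vanishes identically. As $Y$ is closed, it contains the segment from $y_0$ to $y^*$. Thus $Y$ is star-shaped about $y^*$.

If $Q$ is surjective and $Y$ is star-shaped about a point $y^*$, then either $y^*=0$ or $Y$ contains a negative multiple of $y^*$. In both cases $0\in Y$. The map of Theorem (15) is surjective and has $0\notin Y$, so both conclusions fail for it. ∎
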